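\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{q}{Question}

\newcommand{\bE}{\mathbb E}
\newcommand{\bD}{\mathbb D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\Gam}{\operatorname{Gamma}}
\numberwithin{equation}{section}

\begin{document}

\title[Dempster's polytopes with arbitrary counts]{Dempster's polytopes with arbitrary positive counts: a vector recursion for the Gibbs sampler and a dimension-free bound for its random scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diaconis and Wang asked whether the Gibbs sampler for Dempster's random polytopes is a vector-valued Beta recursion when there are $K\ge3$ categories. We show that its successive vertices follow a max-autoregression with independent Beta multipliers. The recursion carries memory: for $K\ge3$ the vertices do not form a Markov chain. We use it to bound the relaxation time of the random-scan sampler for arbitrary counts $N_1\ge\dots\ge N_K\ge1$ with total $N$. Measured in sweeps of $K$ updates, this time is at most an absolute constant times $\min\{N_1,N_2N/N_1\}$. When the largest category holds a fixed fraction of the data, it has exact order $N_2$, uniformly in $K$. For the cyclic scan our upper bound loses a factor of order $K^2$.
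\end{abstract}

\maketitle

\section{Introduction}

Jacob, Gong, Edlefsen and Dempster \cite{JGED} gave a Gibbs sampler for computing Dempster's upper and lower probabilities from categorical data. With two categories it is a random affine recursion, and Diaconis and Wang \cite{DW} found its exact rate of convergence. These papers leave two questions.
\begin{enumerate}
\item What becomes of the recursion when there are more categories? This is Question 1 of \cite{DW}.
\item How fast does the sampler converge, especially when the categories are many and their counts very different? Every $K\ge3$ is left open in \cite[Section 3.4]{JGED}.
\end{enumerate}

Here is the setting. Observations $x_1,\dots,x_N$ fall in $K\ge2$ categories, labelled so that the counts satisfy $N_1\ge\dots\ge N_K\ge1$. Empty categories can be added after sampling \cite[Section 4.1]{JGED}. For $\theta$ in the simplex $\Delta$, let $\Delta_k(\theta)$ be the subsimplex obtained by moving the $k$-th vertex to $\theta$. The target $\nu$ is the uniform law on those $u\in\Delta^N$ for which
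\[
\mathcal F(u)=\{\theta: u_n\in\Delta_{x_n}(\theta)\text{ for all }n\}
\]
is not empty. Block $k$ consists of the $u_n$ with $x_n=k$. Let $Z^k$ be the vertex of $\mathcal F(u)$ with the largest $k$-th coordinate. It does not depend on block $k$, and the Gibbs update of this block redraws its points independently and uniformly in $\Delta_k(Z^k)$ \cite[Proposition 3.2]{JGED}. The \emph{cyclic scan}, used in \cite{JGED}, updates the blocks in order. The \emph{random scan} chooses a block uniformly at each step.

Write $\vee$ for the coordinatewise maximum.

\begin{thm}\label{thm:rec}
Update the blocks in a fixed order $k_0,k_1,\dots$ with $k_{t+1}\ne k_t$, and let $Z^{(t)}$ be the vertex $Z^{k_t}$ used in update $t$. Then
\begin{equation}\label{eq:rec}
Z^{(t+1)}=B^{(t)}Z^{(t)}\vee s^{(t)}R^{(t)}.
\end{equation}
Here $B^{(t)}\sim\Beta(N_{k_t},1)$ is independent of everything before update $t$. The vector $R^{(t)}$, given in Lemma \ref{lem:ray}, is known before update $t$ and vanishes at $k_t$. The scalar $s^{(t)}$ makes the coordinates sum to one. For $K\ge3$ and the stationary cyclic scan, $(Z^{(t)})$ is not a Markov chain.
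\end{thm}

Let $\Var_k$ denote the variance under $\nu$ given all blocks but the $k$-th, and put
\[
\cE(f)=\sum_{k=1}^K\bE\Var_kf,\qquad
\tau=\sup_f\frac{\Var f}{\cE(f)},
\]
the supremum being over nonconstant $f\in L^2(\nu)$. The random scan has spectral gap $1/(K\tau)$. So $\tau$ is its relaxation time in sweeps of $K$ updates. Our main result is the following.

\begin{thm}\label{thm:main}
For every $K\ge2$ and all counts $N_1\ge\dots\ge N_K\ge1$,
\[
\frac{N_2}{7}\Big(\frac{N_1}{N}\Big)^2\ \le\ \tau\ \le\ 8000\,\min\Big\{N_1,\ N_2\frac{N}{N_1}\Big\}.
\]
\end{thm}

The counts need not be large or comparable, and $K$ does not appear. We have not tried to optimize the constants. Total variation bounds for both scans are in Proposition \ref{prop:tv}.

The proof goes through the tree of constraints that are tight at a vertex. The Beta variable in \eqref{eq:rec} lets us cut an edge of this tree at a cost controlled by $\cE$. Cutting edges turns out to control both the tree and the position of the vertex.

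\section{The math problem}

Put $\eta_{ji}=\min_{n:x_n=j}u_{n,i}/u_{n,j}$ for $i\ne j$, and give the directed edge $ji$ the length $\log\eta_{ji}$. We use three facts from \cite[Section 3]{JGED}. First, $\theta\in\mathcal F(u)$ if and only if $\eta_{ji}\ge\theta_i/\theta_j$ for all $i\ne j$. Second, $\mathcal F(u)$ is nonempty if and only if there is no negative cycle. Third,
\[
Z^k_i\propto e^{-d(i,k)},
\]
where $d(i,k)$ is the length of a shortest path from $i$ to $k$. Under $\nu$, almost surely all cycles have positive length and shortest paths are unique.

Before conditioning on $\mathcal F(u)\neq\emptyset$, the rows of $\eta$ are independent, and row $j$ exceeds $(y_i)_{i\neq j}$ with probability $(1+\sum y_i)^{-N_j}$. We may therefore write $\eta_{ji}=E_{ji}/G_j$, with independent standard exponentials $E_{ji}$ and an independent mixing variable $G_j\sim\Gam(N_j)$.

For $\theta$ in the interior of $\Delta$, consider the row
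\[
\eta_{ji}=\frac{\theta_i+E_i/a_j}{\theta_j},\qquad i\ne j,
\]
where the $E_i$ are standard exponentials and all variables are independent. Call its law $\rho_j^\theta$ if $a_j\sim\Gam(N_j)$. Call it $\rho_{jl}^\theta$ if $a_j\sim\Gam(N_j+1)$ and $E_l$ is replaced by $0$. We allow $l=j$, in which case only the law of $a_j$ changes. The substitution $G_j=a_j\theta_j$ gives the following, before conditioning.
\begin{enumerate}
\item[(i)] The event $\{\eta_{ji}\ge\theta_i/\theta_j\text{ for all }i\ne j\}$ has probability $\theta_j^{N_j}$. Given this event, the row has law $\rho^\theta_j$.
\item[(ii)] On this event, for $l\ne j$, the density of $\log\eta_{jl}$ at $\log(\theta_l/\theta_j)$ is $N_j\theta_l\theta_j^{N_j}$. Given also this value, the row has law $\rho^\theta_{jl}$.
\end{enumerate}
Both statements hold jointly with $a_j=G_j/\theta_j$.

Let $d_k$ be the distance along paths that avoid $k$.

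\begin{lem}\label{lem:ray}
Let $k\ne l$. Fix all rows but the $k$-th, and draw that row from its conditional law. Put $R_k=0$ and $R_i=e^{-d_k(i,l)}$ for $i\ne k$. For $0<b<1$, let $z(b)$ be the point of $\Delta$ of the form $bZ^k\vee sR$. Then $Z^l=z(B)$ with $B\sim\Beta(N_k,1)$. Given $B\le b$, row $k$ has law $\rho_k^{z(b)}$.
\end{lem}

\begin{proof}
A shortest path to $l$ either avoids $k$ or passes through it. Hence $Z^l\propto Z^k\vee yR$, where
\[
y=Z^k_k\,e^{d(k,l)}=Z_k^k\min_{i\ne k}\eta_{ki}/R_i .
\]
The function $\Sigma(y)=\sum_i(Z_i^k\vee yR_i)$ is continuous and unbounded, starts at $1$, and increases strictly where it exceeds $1$. Put $B=1/\Sigma(y)$ and let $y_b$ solve $\Sigma(y_b)=1/b$. Then $z(b)=b(Z^k\vee y_bR)$.

Now $B\le b$ if and only if $\eta_{ki}\ge y_bR_i/Z_k^k$ for all $i\ne k$. The inequalities $\eta_{ki}\ge Z_i^k/Z_k^k$ always hold, so this is the event that $\eta_{ki}\ge z_i(b)/z_k(b)$ for all $i\ne k$. By (i), its conditional probability is $(z_k(b)/Z_k^k)^{N_k}=b^{N_k}$, and the conditional law is as stated.
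\end{proof}

This proves \eqref{eq:rec}. For $K=2$, two updates send $Z=Z_1^1$ to $1-B'(1-BZ)$, with $B\sim\Beta(N_1,1)$ and $B'\sim\Beta(N_2,1)$. That is the recursion studied in \cite{DW}.

To go further we need trees. All trees and forests are rooted and, unless stated otherwise, span $[K]$. Each non-root $j$ has one edge, pointing to its parent $p(j)$. Let $S_j$ consist of $j$ and its descendants. Write $\cT_r$ for the trees with root $r$, and $\cT_{kl}$ for the forests with two roots $k,l$. Deleting the edge out of $j$ is written $T-j$, and adding the edge $jl$ is written $\sigma+jl$. Put
\[
\theta_A=\sum_{i\in A}\theta_i,\qquad w(\sigma)=\prod_{j\text{ not a root}}\theta_{p(j)}.
\]
The Cayley--Hurwitz formula \cite{P02} states that
\begin{equation}\label{eq:cayley}
\text{the forests on $A$ with root set $I$ have total weight }\ \theta_I\,\theta_A^{|A|-|I|-1}.
\end{equation}
So $w$ is a probability on trees, under which the root is $r$ with probability $\theta_r$. Contracting the components of a forest $\sigma$ shows that
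\begin{equation}\label{eq:contain}
\sum_{T\supset\sigma}w(T)=w(\sigma).
\end{equation}

Fix a bounded Borel function $f$ of $\eta$. Let $\sigma$ be a forest, possibly with a loop $jj$ added at a root. Define $F(\sigma)=F(\theta,\sigma)$ as the mean of $f$ when the rows are independent, row $j$ having law $\rho_{jl}^\theta$ if $jl\in\sigma$ and law $\rho_j^\theta$ if no edge leaves $j$. Put
\begin{equation}\label{eq:means}
g=\sum_Tw(T)F(T),\qquad m_k=\frac1{\theta_k}\sum_{T\in\cT_k}w(T)F(T).
\end{equation}
Then $g=\sum_k\theta_km_k$.

Let $\bD$ denote expectation over $\theta\sim\operatorname{Dirichlet}(N_1,\dots,N_K)$. Let $\partial_a$ be the vector field on $\Delta$ with $\partial_a\theta_i=\theta_i(1_{i=a}-\theta_a)$. It increases $\log\theta_a$ and renormalizes. Write $\partial_S=\sum_{a\in S}\partial_a$, so that $\partial_{[K]}=0$. Integration by parts gives, for Lipschitz $U$,
\begin{equation}\label{eq:ibp}
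\bD\,\partial_aU=\bD\,(N\theta_a-N_a)U .
\end{equation}

\begin{lem}\label{lem:rep}
Let $T^r$ be the tree of shortest paths to $r$. Under $\nu$, for bounded $\psi$,
\begin{equation}\label{eq:rep}
\bE\,\psi(Z^r,T^r)=\frac N{N_r}\,\bD\sum_{T\in\cT_r}w(T)\psi(\theta,T).
\end{equation}
Given $(Z^r,T^r)=(\theta,T)$, the rows have the product law defining $F(T)$. Moreover, for $k\ne l$ and every polynomial $\psi(\theta)$,
\begin{equation}\label{eq:segment}
\bD\,(N_l\theta_km_k-N_k\theta_lm_l)\psi
=\bD\sum_{\sigma\in\cT_{kl}}w(\sigma)F(\sigma)\,\partial_{S_k}\psi .
\end{equation}
\end{lem}

\begin{proof}
Up to null sets, $(Z^r,T^r)=(\theta,T)$ means that $\eta_{ji}\ge\theta_i/\theta_j$ on all edges, with equality on $T$. The linear map from the edge lengths of $T$ to $(\log(\theta_i/\theta_r))_{i\neq r}$ has determinant $\pm1$. Lebesgue measure in the latter coordinates is $d\theta/\prod_i\theta_i$. By (i) and (ii), the rows have the stated conditional law, and $(\theta,T)$ has density
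\begin{equation}\label{eq:density}
c_0\prod_i\theta_i^{N_i-1}\prod_{j\text{ not a root}}N_j\theta_{p(j)},
\end{equation}
where $1/c_0$ is the unconditioned probability that $\mathcal F(u)\ne\emptyset$. Normalizing by \eqref{eq:cayley} gives \eqref{eq:rep}.

For the last claim, define $\theta_i(t)\propto e^{t-d(i,k)}\vee e^{-d(i,l)}$ for $-d(k,l)\le t\le d(l,k)$. This curve runs in $\mathcal F(u)$ from $Z^l$ to $Z^k$, and $\theta_k(t)/\theta_l(t)=e^t$. Join each $i$ by a shortest path to whichever of $k,l$ attains its maximum. Except at finitely many $t$, this gives a forest $\sigma(t)\in\cT_{kl}$, and $\frac d{dt}\psi(\theta(t))=\partial_{S_k}\psi$.

Up to null sets, $(\theta(t),\sigma(t))=(\theta,\sigma)$ means that $t=\log(\theta_k/\theta_l)$ and that all the inequalities hold, with equality on $\sigma$. The map from $t$ and the edge lengths of $\sigma$ to the log ratios of $\theta$ again has determinant $\pm1$. So under $\nu(d\eta)\,dt$ the pair $(\theta,\sigma)$ has density \eqref{eq:density}, and the rows have the law defining $F(\sigma)$. With two roots, \eqref{eq:density} is $Nw(\sigma)/(N_kN_l)$ times the Dirichlet density. Therefore
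\[
\bE\big[f\,(\psi(Z^k)-\psi(Z^l))\big]=\frac N{N_kN_l}\,\bD\sum_{\sigma\in\cT_{kl}}w(\sigma)F(\sigma)\,\partial_{S_k}\psi .
\]
Evaluating the left side by the first part gives \eqref{eq:segment}.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:rec}]
Let $X,X',X''$ be the vertices used in successive updates of blocks $1,2,3$. The tree $T^2$ is the same just before and just after the update of block $2$. The event $X_1/X_3=X'_1/X'_3$ says that $d(3,2)=d(3,1)+d(1,2)$ before this update. Almost surely this means that $1$ is an ancestor of $3$ in $T^2$. In the same way, $X'_1/X'_3=X''_1/X''_3$ means that $3$ is an ancestor of $1$ in $T^2$. These events are disjoint. By Lemma \ref{lem:rep}, each has positive probability given $X'$. Hence $X$ and $X''$ are not independent given $X'$.
\end{proof}

\section{A problem about trees}

In this section $\theta$ is fixed, $T$ has law $w$, and $\mathsf E$ denotes expectation over $T$. Let $F$ be any function on trees and two-root forests, and define $g,m_k$ by \eqref{eq:means}. Put
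\[
V=\mathsf E(F(T)-g)^2,\qquad
\cD=\mathsf E\sum_{k\text{ not the root}}\big(F(T)-F(T-k)\big)^2.
\]
We will show that $V\le310\,\cD$ for every $K$ and $\theta$. For $a\ne k$, let
\begin{equation}\label{eq:M}
M_{ka}=\sum_{l\ne k}\ \sum_{\sigma\in\cT_{kl}:\,a\notin S_k}w(\sigma)F(\sigma)=\mathsf E[F(T-k)\mid p(k)=a].
\end{equation}
The second equality follows from \eqref{eq:contain}. For a vector $x$, write $x(A)=\sum_{a\in A}\theta_ax_a$. For a matrix $h$, write $h_k$ for its $k$-th row and $\|h\|^2=\sum_{k,a}\theta_k\theta_ah_{ka}^2$.

\begin{lem}\label{lem:second}
If $\sum_a\theta_ah_{ka}=0$ for every $k$, then
\[
\Big|\sum_{k\ne a}\theta_ah_{ka}(M_{ka}-g)\Big|\le\|h\|\big(\sqrt{\cD}+2\sqrt V\big).
\]
\end{lem}

\begin{proof}
We begin with an identity. If $x(I)=0$, then
\begin{equation}\label{eq:hurwitz}
\sum_{B\sqcup C=I}\theta_B^{|B|-2}\theta_C^{|C|-2}\,x(B)^2=2\theta_I^{|I|-3}\sum_{a\in I}\theta_ax_a^2 ,
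\end{equation}
where the sum is over ordered partitions into nonempty sets. To see this, write $x(B)^2=-x(B)x(C)$ and apply \eqref{eq:cayley} with roots $a\in B$ and $b\in C$. The left side becomes $-\theta_I^{|I|-3}\sum_{a\ne b}(\theta_a+\theta_b)x_ax_b$, which equals the right side.

We may assume that $g=0$. The sum in the lemma is then
\[
\sum_{k<l}\sum_{\sigma\in\cT_{kl}}w(\sigma)F(\sigma)\big(h_k(S_l)+h_l(S_k)\big).
\]
It vanishes when all rows of $h$ are equal. Subtracting $\sum_k\theta_kh_k$ from each row does not increase $\|h\|$, so we may also assume that $\sum_k\theta_kh_{ka}=0$ for every $a$.

Put $Y_k=h_k(S_k^c)/\theta_{S_k^c}$ if $k$ is not the root of $T$, and $Y_k=0$ otherwise. The trees with $T-k=\sigma$ have total weight $w(\sigma)\theta_{S_k^c}$. So our sum equals $\mathsf E\sum_kY_kF(T-k)$. By Cauchy--Schwarz it is enough to prove
\begin{equation}\label{eq:Y}
\sum_k\mathsf EY_k^2=\|h\|^2,\qquad \Var\sum_kY_k\le4\|h\|^2 .
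\end{equation}

By \eqref{eq:cayley}, $S_k$ equals a given proper subset $S\ni k$ with probability $\theta_k\theta_S^{|S|-2}\theta_{S^c}^{|S^c|}$. Thus
\[
\mathsf EY_k^2=\sum_{a,b\ne k}\theta_a\theta_bh_{ka}h_{kb}\sum_{S\ni k;\ a,b\notin S}\theta_k\theta_S^{|S|-2}\theta_{S^c}^{|S^c|-2}.
\]
If $a=b$, the inner sum is $1+\theta_k/\theta_a$ by \eqref{eq:cayley}. If $a\ne b$, merge $a$ and $b$ into one vertex. The inner sum is then the total weight of the forests in \eqref{eq:M}, which is $1$. Since $\sum_{a\ne k}\theta_ah_{ka}=-\theta_kh_{kk}$, we obtain $\mathsf EY_k^2=\theta_k\sum_a\theta_ah_{ka}^2$. This is the first half of \eqref{eq:Y}.

Let $X_k=h_{k,p(k)}$, with $X_k=0$ at the root. By \eqref{eq:contain}, for $k\ne l$,
\[
\mathsf EY_k=\mathsf EX_k=-\theta_kh_{kk},\qquad
\mathsf EX_kX_l=\theta_k\theta_l(h_{kk}h_{ll}-h_{kl}h_{lk}).
\]
With $J=\sum_{k\ne l}\mathsf E(Y_kY_l-X_kX_l)$, it follows that
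\[
\Var\sum_kY_k=\|h\|^2-\sum_{k,l}\theta_k\theta_lh_{kl}h_{lk}+J\le2\|h\|^2+J .
\]

It remains to show that $J\le2\|h\|^2$. Fix the forest $T-k-l$, with components $A\ni k$, $B\ni l$ and $C$. Let $\alpha_B,\alpha_C,\bar\alpha$ be the $\theta$-averages of $h_k$ over $B$, $C$, $B\cup C$. Let $\beta_A,\beta_C,\bar\beta$ be those of $h_l$ over $A$, $C$, $A\cup C$. The pair $(p(k),p(l))$ lies in $C\times C$, $B\times C$ or $C\times A$. Summing $Y_kY_l-X_kX_l$ over this pair with weight $\theta_{p(k)}\theta_{p(l)}$ gives
\begin{align*}
&\theta_C^2(\bar\alpha\bar\beta-\alpha_C\beta_C)+\theta_B\theta_C(\bar\alpha-\alpha_B)\beta_C+\theta_A\theta_C\,\alpha_C(\bar\beta-\beta_A)\\
&\qquad=\theta_C^2(\bar\alpha-\alpha_C)(\bar\beta-\beta_C)
=\theta_B(\alpha_B-\bar\alpha)\cdot\theta_A(\beta_A-\bar\beta).
\end{align*}
Let $x^A=\sum_{k\in A}\theta_kh_k$, and let $\tilde x^A$ be $x^A$ minus its $\theta$-average over $A^c$. Summing over the forests, including the choice of $k\in A$ and $l\in B$, gives
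\[
J=\sum_{A\sqcup B\sqcup C=[K]}\theta_A^{|A|-2}\theta_B^{|B|-2}\theta_C^{|C|-1}\,\tilde x^A(B)\,\tilde x^B(A).
\]
The weights are symmetric in $A$ and $B$, so replacing the product by $\tilde x^A(B)^2$ can only increase the sum. Since $\tilde x^A(B)^2=\tilde x^A(C)^2$, one factor $\theta_C$ may then be replaced by $\theta_{A^c}/2$. Apply \eqref{eq:hurwitz} first with $I=A^c$, and then with $I=[K]$ to each column of $h$:
\[
J\le\sum_{\emptyset\ne A\ne[K]}\theta_A^{|A|-2}\theta_{A^c}^{|A^c|-2}\sum_a\theta_a(x_a^A)^2=2\|h\|^2. \qedhere
\]
\end{proof}

\begin{prop}\label{prop:tree}
For all $K$, $\theta$ and $F$, we have $V\le310\,\cD$.
\end{prop}

\begin{proof}
Put $\mu_{ka}=\mathsf E[F(T)\mid p(k)=a]$. We first show that
\begin{equation}\label{eq:oneedge}
\sum_{k\ne a}\theta_a(\mu_{ka}-g)^2\le155\,\cD+V/2 .
\end{equation}
In \eqref{eq:M}, attach the other root to $k$. This bijection shows that $M_{ka}$ is also the mean of $F(T-j)$ given that the root is $k$, where $j$ is the child of $k$ with $a\in S_j$. Jensen's inequality applied to the two descriptions of $M_{ka}$ gives
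\[
\sum_{k\ne a}\theta_a(M_{ka}-\mu_{ka})^2\le\cD,\qquad
\sum_{k\ne a}\theta_k\theta_a(M_{ka}-m_k)^2\le\cD .
\]
Since $g-m_k=\sum_{a\ne k}\theta_a(\mu_{ka}-m_k)$, these imply $\sum_k\theta_k(g-m_k)^2\le4\cD$.

Take $h_{ka}=M_{ka}-g$ for $a\ne k$. Then $\sum_{k\ne a}\theta_k\theta_ah_{ka}^2\le9\cD$. Choose the diagonal so that Lemma \ref{lem:second} applies, that is,
\[
\theta_kh_{kk}=\sum_{a\ne k}\theta_a(\mu_{ka}-M_{ka})+\theta_k(m_k-g).
\]
Then $\sum_k\theta_k^2h_{kk}^2\le9\cD$, so $\|h\|^2\le18\cD$. By Lemma \ref{lem:second}, the left side of \eqref{eq:oneedge} is at most
\[
2\cD+2\sqrt{18\cD}\,\big(\sqrt\cD+2\sqrt V\big)\le155\,\cD+V/2 .
\]

We now induct on $K$, the case $K=1$ being trivial. Reveal a uniformly chosen edge of $T$. It is $ka$ with probability $\theta_a/(K-1)$. Given this, contract $k$ and $a$ to one vertex of mass $\theta_k+\theta_a$. The contracted tree $\bar T$ has law $w$ for the contracted masses. Given $\bar T$, the edges into the merged vertex choose independently between $k$ and $a$, in proportion to $\theta_k$ and $\theta_a$.

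Define $\bar F$ on contracted trees and forests by averaging over these choices. For a non-root $j\ne k$, put $\delta_j=F(T)-F(T-j)$. Its mean given $\bar T$ is $\bar F(\bar T)-\bar F(\bar T-j)$. The Efron--Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in each one. Since $F(T-j)$ does not involve the choice made by $j$, it gives $\Var(F\mid\bar T)\le\sum_j\Var(\delta_j\mid\bar T)$. Adding the induction hypothesis for $\bar F$, we get
\[
\Var(F\mid p(k)=a)\le310\ \mathsf E\Big[\sum_{j\ne k}\delta_j^2\ \Big|\ p(k)=a\Big].
\]
Decomposing $V$ according to the revealed edge and using \eqref{eq:oneedge},
\[
(K-1)V\le155\,\cD+V/2+310(K-2)\cD .
\]
This rearranges to $V\le310\,\cD$.
\end{proof}

\section{The rate of convergence}

It suffices to prove the upper bound for bounded functions of $\eta$. Indeed, the blocks are independent given $\eta$, and conditioning on $\eta$ commutes with each update. So both $\Var$ and $\cE$ split as sums over $\bE[f\mid\eta]$ and $f-\bE[f\mid\eta]$. The second function satisfies $\Var\le\cE$ by Efron--Stein, and bounded functions are dense.

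Fix such an $f$, with $F$ as in Section 2, and write $v_k=\bE\Var_kf$ and $\cE=\sum_kv_k$. The quantities $V$, $\cD$ and $M_{ka}$ are now functions of $\theta$.

\begin{lem}\label{lem:cut}
We have $\bD\,\cD\le\cE$ and $\Var f\le311\,\cE+\Var_{\bD}g$.
\end{lem}

\begin{proof}
We use an identity of Efron and Johnstone \cite{EJ}. If $B$ has a continuous law, $\varphi$ is square integrable and $\bar\varphi(b)=\bE[\varphi(B)\mid B\le b]$, then
\[
\Var\varphi(B)=\bE(\varphi(B)-\bar\varphi(B))^2 .
\]
For $k\ne r$, let $A_k^rf$ be the mean of $f$ when row $k$ is redrawn from $\rho_k^{Z^r}$. Hold the other rows fixed, take $B$ from Lemma \ref{lem:ray} with $l=r$, and let $\varphi(B)=\bE[f\mid B]$. That lemma says that $\bar\varphi(B)=A_k^rf$. Adding the variance of $f$ given $B$ to both sides, we find
\begin{equation}\label{eq:advance}
\bE(f-A_k^rf)^2=v_k .
\end{equation}

Choose the root $r$ independently, with probability $N_r/N$. By Lemma \ref{lem:rep}, $\theta=Z^r$ is then Dirichlet$(N_1,\dots,N_K)$, and $T=T^r$ has conditional law $w$. Given $(\theta,T)$, the mean of $f-A_k^rf$ is $F(T)-F(T-k)$. Hence $\bD\,\cD\le\cE$.

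Given $(\theta,T)$ the rows are independent, $A_k^rf$ does not depend on row $k$, and row $r$ has its full conditional law. So Efron--Stein and \eqref{eq:advance} give $\bE\Var(f\mid\theta,T)\le\cE$. Finally,
\[
\Var f=\bE\Var(f\mid\theta,T)+\bD V+\Var_\bD g ,
\]
and Proposition \ref{prop:tree} applies to the middle term.
\end{proof}

Next we compare each $m_k$ with $g$. Summing \eqref{eq:advance} over all roots would lose a factor $K$. We avoid this by cutting only edges that point directly to the root. For a given row, these cuts are the jumps of a single martingale.

\begin{lem}\label{lem:root}
We can write $m_k-g=t_k+b_k+e$, where
\[
\sum_k\frac N{N_k}\,\bD\,\theta_kt_k^2\le\cE,\qquad
\sum_k\bD\,b_k^2\le2\cE,\qquad
\bD\,e^2\le\frac{\cE}N .
\]
\end{lem}

\begin{proof}
In a tree with root $k$ we have $1=\theta_k+\sum_{j:p(j)=k}\theta_{S_j}$. Inserting this in \eqref{eq:means},
\[
m_k=\sum_{T\in\cT_k}w(T)F(T)+\sum_{j\ne k}\sum_{\sigma\in\cT_{kj}}w(\sigma)\theta_{S_j}F(\sigma+jk).
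\]
Also, $w(\sigma)\theta_{S_j}$ is the total weight of the $T\in\cT_j$ with $T-k=\sigma$. So the decomposition holds with
\begin{align*}
t_k&=\sum_{j\ne k}\sum_{\sigma\in\cT_{kj}}w(\sigma)\theta_{S_j}\big[F(\sigma+jk)-F(\sigma+jj)\big],\\
b_k&=\sum_{T\in\cT_k}w(T)\big[F(T)-F(T+kk)\big]\\
&\qquad+\sum_{j\ne k}\sum_{T\in\cT_j}w(T)\big[F(T-k+jj)-F(T+jj)\big],\\
e&=\sum_j\sum_{T\in\cT_j}w(T)\big[F(T+jj)-F(T)\big].
\end{align*}
In each of the three expressions the weights sum to at most one.

Adding the loop $jj$ multiplies the law by $a_j/N_j$, which has mean $1$ and variance $1/N_j$. By Cauchy--Schwarz, for $T\in\cT_j$ and $k\ne j$,
\begin{align*}
[F(T+jj)-F(T)]^2&\le N_j^{-1}\,\bE[\Var_jf\mid Z^j=\theta,\,T^j=T],\\
[F(T-k+jj)-F(T+jj)]^2&\le2\,\bE[(f-A_k^jf)^2\mid Z^j=\theta,\,T^j=T].
\end{align*}
With \eqref{eq:rep} and \eqref{eq:advance}, these give $\bD b_k^2\le2v_k$ and $\bD e^2\le\cE/N$.

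For the $t_k$, it suffices by Cauchy--Schwarz to show, for each $j$, that
\begin{equation}\label{eq:bessel}
\sum_{k\ne j}\frac N{N_k}\,\bD\sum_{\sigma\in\cT_{kj}}\theta_kw(\sigma)\big[F(\sigma+jk)-F(\sigma+jj)\big]^2\le v_j .
\end{equation}
Condition on the mixing variable $G_j$ and on all rows but the $j$-th. The variables $y_i=\eta_{ji}e^{d(i,j)}$, $i\ne j$, are then independent, and each $y_i-1$ is exponential. Let $\cG_y$ also record which $y_i$ are at most $y$, and their values. The martingale $\bE[f\mid\cG_y]$ is continuous between the times $y_k$. By lack of memory, its jump at $y_k$ is
\[
\delta_k=\bE[f-f^{(k)}\mid\cG_{y_k}],
\]
where $f^{(k)}$ is the mean of $f$ after an independent exponential of rate $G_j$ is added to $\eta_{jk}$. The expected sum of the squared jumps is at most the conditional variance of $f$. So $\sum_k\bE\delta_k^2\le v_j$.

The edge $jk$ belongs to $T^k$ exactly when
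\[
y_i>y_k\exp\big(d(i,j)-d_j(i,k)-d(k,j)\big)\qquad\text{for all }i\ne j,k .
\]
The distances here do not involve row $j$. By the triangle inequality, each threshold is at most $y_k$. So this event belongs to $\cG_{y_k}$. On it, $(Z^k,T^k)$ is determined by $y_k$ and the other rows. Hence, by Lemma \ref{lem:rep} and (ii),
\[
\bE[\delta_k\mid Z^k=\theta,\ T^k=\sigma+jk]=F(\sigma+jk)-F(\sigma+jj).
\]
Jensen's inequality and \eqref{eq:rep} now give \eqref{eq:bessel}.
\end{proof}

The last ingredient is a supply of test functions for \eqref{eq:segment}. Let $\lambda_k\sim\Gam(N_k)$ be independent, with sum $\Lambda$. Then $\theta=\lambda/\Lambda$ has the Dirichlet law and is independent of $\Lambda$.

\begin{lem}\label{lem:test}
Let $q(\lambda)$ be a polynomial with mean $0$ and variance $1$. There are polynomials $\psi_k(\theta)$ with $\sum_k\theta_k\psi_k=0$ such that
\begin{equation}\label{eq:div}
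\bE[q\mid\theta]=\sum_k\big((N\theta_k-N_k)\psi_k-\partial_k\psi_k\big),
\end{equation}
and such that $h_{ka}=\partial_a\psi_k/\theta_a$ satisfies $\bD\|h\|^2\le2$. Moreover, for some bounded function $c(\theta)$,
\[
W:=N\,\bD\Big[c^2+\sum_k(N_k+N\theta_k)\theta_k(\psi_k-c)^2\Big]\le218\min\Big\{N_1,\ N_2\frac N{N_1}\Big\}.
\]
\end{lem}

\begin{proof}
Write $D_k=\partial/\partial\lambda_k$ and $L=\sum_k(\lambda_kD_k^2+(N_k-\lambda_k)D_k)$. Expand $q=\sum_{n\ge1}q_n$ in Laguerre polynomials by total degree, so that $Lq_n=-nq_n$. Put $Q=\sum_nq_n/n$. The polynomial $D_kq_n$ is an orthogonal polynomial of degree $n-1$ for the law with $N_k$ raised by one. Therefore
\begin{align*}
\bE\sum_k\lambda_k(D_kQ)^2&=\sum_n\frac{\bE q_n^2}n\le1,\\
\bE\sum_{k,a}\lambda_k\lambda_a(D_kD_aQ)^2&=\sum_n\frac{n-1}n\,\bE q_n^2\le1 .
\end{align*}
Let $\tilde\psi_k=\bE[D_kQ\mid\theta]$ and $\psi_k=\tilde\psi_k-\sum_i\theta_i\tilde\psi_i$. For a polynomial $\varphi(\theta)$ we have $\lambda_kD_k\varphi=\partial_k\varphi$ and $\sum_k\partial_k\varphi=0$. Hence $\bE\,q\varphi=\bD\sum_k\psi_k\partial_k\varphi$, and \eqref{eq:ibp} gives \eqref{eq:div}.

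Since $\bE\Lambda^{-1}=1/(N-1)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:grad}
N\,\bD\sum_k\theta_k\psi_k^2\le2 .
\end{equation}
Differentiation shows that $h_{ka}=H_{ka}-\psi_a$, where $H$ is the matrix $\bE[\Lambda D_kD_aQ\mid\theta]$ centered in both indices with respect to $\theta$. So $\|h\|^2=\|H\|^2+\sum_a\theta_a\psi_a^2$, and $\bD\|h\|^2\le1+2/N\le2$.

To bound $W$, let $U=\mu\theta_k\psi_i^2$. Here either $(i,\mu)=(k,1)$, or else $(i,\mu)=(1,\theta_1)$ and $k\ge2$. In both cases
\[
\partial_kU\le U+2\mu\theta_k^2|\psi_ih_{ik}|\le U+\tfrac N2\theta_kU+\tfrac2N\theta_i\theta_kh_{ik}^2 .
\]
By \eqref{eq:ibp},
\begin{equation}\label{eq:hardy}
N\,\bD\,(N_k+N\theta_k)U\le5N_kN\,\bD U+4\,\bD\,\theta_i\theta_kh_{ik}^2 .
\end{equation}
Sum the first case over all $k$ and use \eqref{eq:grad}. This shows that $c=0$ gives $W\le10N_1+8\le18N_1$. In either case, the sum of \eqref{eq:hardy} over $k\ge2$ is at most $18N_2$.

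For the other bound, put $x=N\theta_1/N_1$ and $c=\psi_11_{\{x\ge1/4\}}$. Then $c^2\le4(N/N_1)\theta_1\psi_1^2$. So the term $c^2$ contributes at most $8N/N_1$ to $W$, and the terms $k\ge2$ contribute at most $36N_2+144N_2N/N_1$. For the term $k=1$, take $U=(\frac12-x)_+\theta_1\psi_1^2$. Then $(N_1-N\theta_1)U\ge N_1U/2$, while
\[
-\partial_1U\le\tfrac12\theta_1\psi_1^2+2(\tfrac12-x)_+\theta_1^2|\psi_1h_{11}|
\le\tfrac12\theta_1\psi_1^2+\tfrac{N_1}4U+\tfrac1{4N}\theta_1^2h_{11}^2 .
\]
By \eqref{eq:ibp}, $N_1N\,\bD U\le6$. The term $k=1$ vanishes unless $x<1/4$, so it contributes at most $5N_1N\,\bD U\le30$. Altogether $W\le218N_2N/N_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $q$, $\psi$, $h$ and $c$ as in Lemma \ref{lem:test}. Apply \eqref{eq:segment} to $\psi_k$ and sum over all ordered pairs $k\ne l$. Since $\partial_{S_k}\psi_k=-\sum_{a\notin S_k}\theta_ah_{ka}$, the result is
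\[
\bD\sum_k(N\theta_km_k-N_kg)\psi_k=-\bD\sum_{k\ne a}\theta_ah_{ka}M_{ka}.
\]
Now use \eqref{eq:div}, together with $\partial_k\psi_k=-\sum_{a\ne k}\theta_ah_{ka}$ and $\sum_k\theta_k(m_k-g)=0$. We obtain
\[
\bE[q\,g(\theta)]=-\bD\sum_kN\theta_k(\psi_k-c)(m_k-g)-\bD\sum_{k\ne a}\theta_ah_{ka}(M_{ka}-g).
\]
In the first term substitute $m_k-g=t_k+b_k+e$, noting that $\sum_k\theta_k(\psi_k-c)=-c$. By Lemma \ref{lem:root} and Cauchy--Schwarz, this term is at most $2\sqrt{W\cE}$ in absolute value. By Lemma \ref{lem:second}, Proposition \ref{prop:tree} and Lemma \ref{lem:cut}, the second is at most $\sqrt2\,(1+2\sqrt{310})\sqrt\cE\le52\sqrt\cE$.

Let $n_*=\min\{N_1,N_2N/N_1\}\ge1$. Polynomials are dense in $L^2$ of the Gamma law, so the supremum of $\bE[qg]$ over $q$ is the standard deviation of $g$. Lemma \ref{lem:cut} gives
\[
\Var f\le\Big(311+\big(2\sqrt{218\,n_*}+52\big)^2\Big)\cE\le8000\,n_*\,\cE .
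\]

For the lower bound, any nonconstant function of one block shows that $\tau\ge1$. This settles $N_1\le2$. For $N_1\ge3$, take $f=\eta_{12}$. By Lemma \ref{lem:rep}, $f=(\theta_2+\xi)/\theta_1$, where $\theta=Z^1$ is Dirichlet$(N_1+1,N_2,\dots,N_K)$ and $\xi=E_2/a_1$ is independent of the other rows. Thus
\[
\cE(f)=\Var\xi\cdot\bE\,\theta_1^{-2}=\frac{N_1}{(N_1-1)^2(N_1-2)}\cdot\frac{N(N-1)}{N_1(N_1-1)} .
\]
Represent this $\theta$ by independent Gamma variables, so that $f=(\lambda_2+\xi\sum_i\lambda_i)/\lambda_1$, now with $\lambda_1\sim\Gam(N_1+1)$. Conditioning on everything but $\lambda_2$ gives $\Var f\ge N_2/(N_1(N_1-1))$. The ratio $\Var f/\cE(f)$ is therefore at least $\frac4{27}N_2(N_1/N)^2$.
\end{proof}

The algorithm of \cite{JGED} starts from a point $\theta^0$, which we take in the interior of $\Delta$, and draws each $u_n$ uniformly in $\Delta_{x_n}(\theta^0)$. Let
\[
\pi_0=\frac{N!}{\prod_kN_k!}\prod_k(\theta_k^0)^{N_k}.
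\]

\begin{prop}\label{prop:tv}
From this start, the total variation distance to $\nu$ after $t$ sweeps is at most $\frac12\pi_0^{-1/2}e^{-t/\tau}$ for the random scan, and at most $\frac12\pi_0^{-1/2}e^{-t/(2K^2\tau)}$ for the cyclic scan in any order.
\end{prop}

\begin{proof}
The initial law is $\nu$ conditioned on $\theta^0\in\mathcal F(u)$. This event has probability $\pi_0$ \cite[Equation (2.1)]{D72}, so the initial density has $L^2$ norm $\pi_0^{-1/2}$. The updates $P_k$ are orthogonal projections. Their average is positive semidefinite with gap $1/(K\tau)$, which gives the first bound.

For the second, number the blocks in any order. Let $f_0$ have mean zero, put $f_k=P_kf_{k-1}$, and let
\[
\varepsilon=\|f_0\|_2^2-\|f_K\|_2^2=\sum_k\|f_k-f_{k-1}\|_2^2 .
\]
Then $\|f_0-P_kf_0\|_2^2\le\|f_0-f_k\|_2^2\le K\varepsilon$. Hence $\|f_0\|_2^2\le\tau K^2\varepsilon$, and each sweep multiplies the squared norm by at most $1-1/(K^2\tau)$.
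\end{proof}

\section{Remarks}

Three examples show what Theorem \ref{thm:main} says when $K$ is large.

\begin{eg}[Sparse data]
If no category is seen more than $n$ times, the random scan has relaxation time $O(n)$ sweeps, whatever $K$ and the individual counts. The simulations of the cyclic scan in \cite{JGED}, with ten observations per category, suggest the same stability in $K$.
\end{eg}

\begin{eg}[An infinite alphabet]
Sample independently from a fixed law on the integers with at least two atoms. The number of observed categories may tend to infinity, and the counts may range from one to order $N$. Both $N_1/N$ and $N_2/N$ have positive limits, so almost surely $\tau$ has exact order $N$.
\end{eg}

\begin{eg}[One common outcome]
If half the observations agree and the rest are all different, then $\tau$ lies between two absolute constants.
\end{eg}

These are statements about relaxation time. The burn-in given by Proposition \ref{prop:tv} has the further factor $\log(1/\pi_0)$, which grows with $K$. Two problems are left open here.

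\begin{q}
Can the factor $K^2$ for the cyclic scan be removed?
\end{q}

\begin{q}
The bounds in Theorem \ref{thm:main} separate as $N_1/N\to0$. What is the exact order of $\tau$ in that range when the counts are very unequal?
\end{q}

\section{A bit of history}

The polytopes are due to Dempster \cite{D66,D72}, who also found the Dirichlet law of $Z^k$ contained in Lemma \ref{lem:rep}. The description by shortest paths is from \cite{JGED}. A change of variables along a shortest-path tree, similar to ours, is used by Mordant \cite{M} for the random assignment problem. The two-category chain is Letac's donkey walk \cite{L}, an iterated random function in the sense of \cite{DF}. Its rate was bounded above in \cite{JGED} and determined in \cite{DW}.

The general theory of log-concave Gibbs samplers does not seem to give Theorem \ref{thm:main}. The bounds of \cite{ALZ} require a smooth potential, and those of \cite{KV} for coordinate hit-and-run in a convex body depend on the dimension.

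Several tools are borrowed. The law $w$ and its behavior under cutting and merging were studied by Pitman \cite{P99,P02}. The root-moving bijection is in the spirit of Joyal's proof of Cayley's formula \cite{J}. The induction in Proposition \ref{prop:tree} follows the martingale method of Lu and Yau \cite{LY}. The operator $A_k^r$ adapts the hazard-rate transformation of \cite{EJ}.

\end{document}
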